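# Logarithmic and Exponential Approximation Barriers for Real-Time Job Scheduling in OFDMA Mobile-Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile-edge computing (MEC), an offloaded job must be uploaded, processed and downloaded before its deadline. Gao, Kumar and Easwaran gave a constant-factor approximation for the saved energy when each channel carries one transmission at a time, and left OFDMA channels for future work. We show that the answer depends on whether subcarriers are interchangeable.

If transmissions need specific contiguous blocks among $B$ subcarriers, then for every large fixed $B$ the problem is NP-hard to approximate within $\Omega(\log B/(\log\log B)^2)$, even with one access point, one server and unit energies. We achieve $O(\log^2B)$ in general, and $O(\log B)$ when $B$ is fixed and either the energy ratio or the transmission durations are bounded. Under these restrictions, the best ratio for any fixed number $b\ge2$ of such stages is $\log^{b-1}B$, up to powers of $\log\log B$.

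If subcarriers are interchangeable, a constant ratio exists, but it must grow exponentially with the number of shared stages. For a fixed pipeline of $k$ stages, of which $p$ allow arbitrary fractional allocations and the rest are exclusive, we achieve $O(k2^p)$. For $2\le p<k$, the ratio must be $\Omega((k-p)2^p)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithms are pseudo-polynomial, and the lower bounds also apply to pseudo-polynomial algorithms.

## I. Introduction

Battery-powered devices can save energy by handing demanding jobs to nearby servers. Such a job uses an uplink channel, a server and a downlink channel, and competes with other jobs for each of them. A scheduler has to choose the machines, resource allocations and starting times so that deadlines are met.

Gao, Kumar and Easwaran [1] formalized this task as the Energy Maximization Job Scheduling Problem ($\mathsf{EMJS}$). Their pseudo-polynomial algorithm $\mathtt{LHJS}$ treats light and heavy server allocations separately and has approximation ratio 23. Their channels are *exclusive*: only one device transmits at a time. They close by proposing to study OFDMA, where devices transmit simultaneously on different subcarriers.

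A channel can be shared in two ways. If subcarriers are interchangeable, only the allocated amount matters and the channel behaves like a server. This is the model suggested in [1], and we call it *pooled*. On a frequency-selective channel, a device's rate also depends on which subcarriers it receives. Allocating contiguous blocks under such rates is a standard model of the LTE uplink [2], and we call it *banded*.

We study both models on pipelines of $k$ stages, of which $p$ are pooled, $b$ are banded with $B$ subcarriers, and the rest are exclusive. The setting of [1] is $k=3$, $p=1$, $b=0$. Our contributions are as follows.

- **Banded channels rule out a constant ratio.** For fixed $b\ge2$ and every large fixed $B$, it is NP-hard to approximate within $\Omega(\log^{b-1}B/(\log\log B)^b)$ (Theorem 2). The case $b=2$ is $\mathsf{EMJS}$ with a banded uplink and downlink. It remains this hard with one access point, one server and no mobility (Corollary 1).
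- **The exponent $b-1$ is attained under two restrictions.** We give a deterministic algorithm with ratio $O(k2^p\log^bB)$. For $b\ge1$, the ratio improves to $O(k2^p\log^{b-1}B)$ if $B$ is fixed and either the energy ratio or the transmission durations are bounded (Theorem 1). The hard instances of Theorem 2 satisfy all of these conditions.
- **For pooled stages, the light–heavy split is essentially optimal.** With $b=0$, Theorem 1 gives a constant ratio for the OFDMA model of [1]. Its factor $2^p$ is unavoidable when allocations can be arbitrary fractions: for $2\le p<k$, the ratio $2^{p-1}-\varepsilon$ is NP-hard, and $\Omega((k-p)2^p)$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3). Under this assumption, the best ratio is $\Theta(p2^p)$ when exclusive links alternate with $p$ pooled servers.

## II. Related Work

*Multi-stage scheduling.* The separation of light and heavy demands appears in Bar-Noy et al. [3]. Jobs made of $k$ intervals admit a $2k$-approximation [4], and a $6k$-approximation if each job has one demand common to all its intervals [5]. Throughput in a $k$-machine flow shop admits a pseudo-polynomial $(2k+1)$-approximation [6]. Lower bounds for split intervals come from $k$-dimensional matching and are at most linear in $k$ [7], [8]. Theorem 3 shows that the dependence becomes exponential once a job's demand may change between stages.

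*Rectangle packing.* A banded transmission is a rectangle in the time–frequency plane. Selecting disjoint rectangles admits a constant ratio for unit weights [9]. For general weights it admits an $O(\log\log n)$ ratio [10] and a quasi-polynomial approximation scheme [11]. Corollary 1 gives nearly logarithmic hardness when each object consists of two rectangles. We are not aware of an earlier bound of this strength for that problem.

*Borrowed techniques.* Our algorithm combines known ideas: the stabbing levels of Agarwal et al. [12], sampling followed by deletion [1], [13], and configurations with boundedly many jobs [14]. The main contributions are the two lower bounds.

The first follows [7], [8] in replacing each variable of a constraint satisfaction problem by a packing gadget. Their gadgets need more stages as the alphabet grows, whereas ours uses one stage for any alphabet. It is built from the $M$-ary version of dyadic tiles [15], and is analyzed by a union bound of the kind used for sparsification in [16]. The second reduction combines a multi-prover test in the style of Feige [17] with a tree gadget.

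## III. System Model and Problem Formulation

### A. System Architecture

Time consists of slots $1,\dots,\Delta$. We write $[n]=\{1,\dots,n\}$. There are $N$ jobs, and each machine belongs to one of $k$ stages. An *operation* consists of a machine, a nonempty interval of slots, and an allocation. The capacity constraint depends on the kind of stage.

| Stage | Allocation | Constraint on each machine in each slot |
|---|---|---|
| exclusive | the whole machine | at most one active operation |
| pooled | a rational $c\in(0,1]$ | active allocations sum to at most 1 |
| banded | a nonempty interval $F\subseteq[B]$, called a *block* | active blocks are pairwise disjoint |

We assume $B\ge2$. A job has a release time, a deadline, and a list of options for each stage. An option specifies a machine, an allocation, a duration, and possibly a coverage window that models mobility. Forwarding delays between consecutive stages may depend on the job and the machines.

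### B. Problem Formulation

**Definition 1 (Schedule Instance, after [1]).** A schedule instance $\ell$ of a job chooses an option and a starting slot for each stage, respecting the release time, stage order, forwarding delays, windows and deadline. It saves energy $e(\ell)>0$.

**Problem Definition.** Let $\mathcal L$ be the set of all schedule instances. A set $\mathcal S\subseteq\mathcal L$ is *feasible* if it contains at most one instance of each job and respects all capacities. The problem $k$-$\mathsf{EMJS}$ asks for a feasible set maximizing $e(\mathcal S)=\sum_{\ell\in\mathcal S}e(\ell)$. We denote the optimum by $\mathrm{OPT}$.

Let $\rho=\max_\ell e(\ell)/\min_\ell e(\ell)$ be the *energy ratio*, and let $D$ be the longest duration of a banded operation. As in [1], our algorithm works with the list $\mathcal L$, which has pseudo-polynomial size for fixed $k$.

**Rigid Jobs.** Our reductions prescribe one operation per stage for every job, all within some range $[\Delta_0]$ of slots. Any such prescription can be realized in the model:

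1. Shift stage $i$ by $(i-1)\Delta_0$ slots.
2. Release each job when its first operation starts, and put its deadline where its last operation ends.
3. Set its forwarding delays equal to the gaps between its operations.

Each job then has no slack, and hence exactly one schedule instance, to which we give energy 1. We call such jobs *rigid*. At a stage that a reduction does not use, every job gets a private machine. All numbers in the reductions of Theorems 2 and 3 are polynomially bounded, so these theorems also apply to pseudo-polynomial algorithms.

## IV. An Approximation Algorithm for $k$-EMJS

This section presents Class-Bundle Scheduling ($\mathtt{CBS}$). In *plain mode*, it classifies the operations of every stage. In *bundled mode*, which requires $b\ge1$, one banded stage is declared *free* and is handled by enumeration instead. Let

$$\Lambda=\lfloor\log_2B\rfloor+1,\qquad K=\min\{2BD,\lceil2B\rho\rceil\}.$$

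> **Algorithm 1: Class-Bundle Scheduling ($\mathtt{CBS}$)**
>
> 1. Partition $\mathcal L$ by type (Section IV-A).
> 2. For each type that occurs, list its bundles and solve the linear program (1) (Section IV-B).
> 3. Round each fractional solution (Section IV-C).
> 4. Return the best schedule found.

### A. Types and Rows

A pooled operation is *light* if its allocation is at most $1/2$, and *heavy* otherwise.

The *pivot* of a block is its element divisible by the highest power of two. The exponent of that power is the block's *level*, and takes at most $\Lambda$ values. Between two distinct odd multiples of $2^h$ lies a multiple of $2^{h+1}$. Hence the pivot is unique, and two blocks of equal level intersect if and only if they have the same pivot.

The *type* of an instance records whether it is light or heavy at each pooled stage, and its level at each non-free banded stage. There are at most $2^p\Lambda^b$ types in plain mode and $2^p\Lambda^{b-1}$ in bundled mode.

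Fix a type, with instance set $\mathcal L'$. We define *rows* $r$ with coefficients $a_{r\ell}$ for $\ell\in\mathcal L'$. Unspecified coefficients are zero.

- Each job has a row, with coefficient 1 for its instances.
- At an exclusive or heavy stage, each machine and slot has a row, with coefficient 1 for the instances active there.
- A light stage has the same rows, with the allocations as coefficients.
- At a non-free banded stage, each machine, slot and pivot has a row, with coefficient 1 for the active instances having that pivot.

The *anchors* of $\ell$ are its job row and, for each non-free stage, the row in which it appears at its starting slot. So $\ell$ has at most $k+1$ anchors. We keep only the rows that are anchors of some instance.

**Lemma 1.** *Let $\mathcal S\subseteq\mathcal L'$.*

*(i) If $\mathcal S$ is feasible, then $\sum_{\ell\in\mathcal S}a_{r\ell}\le1$ for every row $r$.*

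*(ii) Suppose that $\sum_{\ell'\in\mathcal S\setminus\{\ell\}}a_{r\ell'}\le1/2$ for every $\ell\in\mathcal S$ and every anchor $r$ of $\ell$. Then $\mathcal S$ has at most one instance per job and respects the capacities of all non-free stages.*

*Proof.* A light row is a capacity constraint, and any two instances in another row conflict. This proves (i).

For (ii), the job rows exclude two instances of one job. If two operations conflict at an exclusive, heavy or non-free banded stage, one is active when the other starts. In the banded case they also have the same pivot. So one of them contributes 1 to an anchor of the other, which is excluded. At a light stage, the load of a machine peaks in a slot where some operation starts, and there it is at most $1/2+1/2$. ∎

### B. Bundles

In plain mode, a *bundle* is a single instance of $\mathcal L'$. In bundled mode, it is a nonempty feasible set of at most $K$ instances of $\mathcal L'$ that use the same machine at the free stage. Its *span* is the shortest interval containing their operations on that machine.

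With one variable $y_Q\ge0$ for each bundle $Q$, we solve

$$\max\sum_Qe(Q)\,y_Q\quad\text{subject to}\quad\sum_Qy_Q\sum_{\ell\in Q}a_{r\ell}\le1\quad\text{for every row }r.\tag{1}$$

In bundled mode, (1) also includes *span constraints*. For each machine of the free stage and each slot where a span starts, the bundles on that machine whose spans contain the slot have total $y$-value at most 1. The job rows imply $y_Q\le1$.

**Lemma 2.** *If $\mathcal S\subseteq\mathcal L'$ is feasible, then (1) has value at least $e(\mathcal S)$ in plain mode and at least $e(\mathcal S)/2$ in bundled mode.*

*Proof.* Plain mode follows from Lemma 1(i). In bundled mode, it suffices to pack half of the energy on each free machine into bundles with disjoint spans.

Suppose that $K=2BD$. Consider two partitions of time into frames of $2D$ slots, offset from each other by $D$. Every operation lies inside a frame of at least one partition, so one partition retains half of the energy. A frame holds at most $2BD$ operations, and we take one bundle per nonempty frame.

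Suppose that $K=\lceil2B\rho\rceil$. Sort the operations by starting slot and cut the list into runs of $K$, the last possibly shorter. For each run except the last, let $t$ be the first starting slot of the next run, and delete the run's operations that end at or after $t$. They are all active at $t$, so there are at most $B$ of them. As $K\ge2B\rho$, they carry at most half of the run's energy. The remaining runs have disjoint spans. ∎

### C. Rounding

**Lemma 3.** *A solution of (1) with value $\mathrm{LP}$ can be rounded deterministically to a feasible set of energy at least $\mathrm{LP}/(80(k+1))$, in time polynomial in the size of (1).*

*Proof.* Let $\kappa=10(k+1)$. Take independent random bits $X_Q$ with mean $y_Q/4$, and $Y_{Q\ell}$ with mean $1/\kappa$ for $\ell\in Q$. The pair $(Q,\ell)$ is *marked* if $X_QY_{Q\ell}=1$. Its *penalty* is

$$\pi_{Q\ell}=\sum_{Q'}X_{Q'}\;+\;2\sum_{r\text{ anchor of }\ell}\ \sum_{(Q',\ell')\ne(Q,\ell)}a_{r\ell'}X_{Q'}Y_{Q'\ell'}.$$

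The first sum ranges over the other bundles on the machine of $Q$ whose spans contain the first slot of the span of $Q$. It is empty in plain mode. Keep the marked pairs whose penalty is less than 1.

The kept pairs belong to distinct jobs, and Lemma 1(ii) applies to their instances. At the free stage, instances from one bundle are compatible by definition. If two distinct bundles on one machine both contain kept pairs, their spans are disjoint, since otherwise one span would contain the first slot of the other. So the kept instances form a feasible set. Its energy is at least

$$\Phi=\sum_Q\sum_{\ell\in Q}e(\ell)\,X_QY_{Q\ell}\,(1-\pi_{Q\ell}).$$

Condition on $(Q,\ell)$ being marked. The first sum in its penalty has mean at most $1/4$. On each anchor, the rest of $Q$ contributes at most $1/\kappa$ in expectation by Lemma 1(i), and the other bundles contribute at most $1/(4\kappa)$. The expected penalty is therefore at most

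$$\frac14+2(k+1)\cdot\frac5{4\kappa}=\frac12.$$

Hence $\mathbf E[\Phi]\ge\mathrm{LP}/(8\kappa)$. Since $\Phi$ is an explicit polynomial of degree at most four in independent bits, the method of conditional expectations finds an outcome with at least this value. ∎

**Theorem 1.** *In plain mode, $\mathtt{CBS}$ has ratio $80(k+1)2^p\Lambda^b$ and runs in time polynomial in $|\mathcal L|$ and the input size. In bundled mode, it has ratio $160(k+1)2^p\Lambda^{b-1}$ and runs in time polynomial in $|\mathcal L|^K$ and the input size.*

*Proof.* Partition an optimal schedule by type. Its best part has energy at least $\mathrm{OPT}$ divided by the number of types. Apply Lemmas 2 and 3 to that part. For the running time, at most $|\mathcal L|$ types occur, and each has at most $|\mathcal L|$ bundles in plain mode and $|\mathcal L|^K$ in bundled mode. ∎

**Discussion.** We have not optimized the constants. Bundled mode is polynomial in $|\mathcal L|$ when $B$ and at least one of $D,\rho$ are fixed. Its purpose is to identify the correct exponent of $\log B$. Keeping a single type may look wasteful, but the next two sections show that most of this loss is unavoidable.

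## V. A Lower Bound for Banded Stages

A *$b$-CSP* $\Psi$ over the alphabet $[q]$ has a multiset $E$ of constraints. Each constraint $C$ consists of $b$ distinct variables and a set $A_C\subseteq[q]^b$ of accepted tuples. Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints satisfied by one assignment. We use the following result.

**Fact 1** ([18], [19]; see also [20, Sec. 1]). *For every $b\ge2$ there is $c>0$ such that, for all sufficiently large $q$, approximating $\mathrm{val}(\Psi)$ within a factor $c\,q^{b-1}/\log q$ is NP-hard.*

Throughout this section, $q\ge\max\{3,b\}$ and $\eta=q^{-b}$. We delete the constraints that accept nothing, so a random assignment gives $\mathrm{val}(\Psi)\ge\eta$.

*Motivation.* Each variable becomes a channel, and each label becomes a way to tile that channel with congruent rectangles. A schedule can mix tilings, so it need not give the variable a single label. However, any mixture can be described with far less than one bit per rectangle. If rectangles are wired to constraints pseudorandomly, so few bits cannot adapt the labels to individual constraints.

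### A. Bounding the Degree

We begin with a standard use of expanders, as in [21]. For every $\mu\in(0,1/2)$ there is $h=\mu^{-O(1)}$ with the following property. On any number of vertices, one can construct in polynomial time an $h$-regular multigraph whose normalized adjacency matrix has norm at most $\mu$ on vectors of sum zero. Powers of constant-degree expanders suffice [22].

**Lemma 4.** *For fixed $b$, one can turn $\Psi$ in polynomial time into a $b$-CSP $\Psi'$ over $[q]$ with these properties:*

*(i) The variables are partitioned into $V_1,\dots,V_b$, and the $i$-th variable of each constraint lies in $V_i$.*

*(ii) Every variable lies in exactly $d=q^{O(b^2)}$ constraints.*

*(iii) $\mathrm{val}(\Psi)\le\mathrm{val}(\Psi')\le b^b\,\mathrm{val}(\Psi)+\eta$.*

*Proof.* First make $b$ versions of every variable, and use the $i$-th version in position $i$. Call the result $\Psi_1$. Letting each original variable take the label of a random version shows that $\mathrm{val}(\Psi)\le\mathrm{val}(\Psi_1)\le b^b\,\mathrm{val}(\Psi)$.

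Let $E_v$ be the multiset of constraints of $\Psi_1$ containing $v$. Put an expander with $\mu=\eta/(b\sqrt q)$ on $E_v$, and replace $v$ by copies $(v,C)$ for $C\in E_v$. Replace each constraint $C$ on $v_1,\dots,v_b$ by $h^b$ constraints: for every choice of a neighbor $C_i$ of $C$ in each $E_{v_i}$, impose $A_C$ on the copies $(v_i,C_i)$. Every copy has degree $d=h^b$, and the value does not decrease.

Fix an assignment to the copies. Let $P_v$ be the distribution of labels over all copies of $v$, and let $P_{v,C}$ be the distribution over the copies neighboring $C$. Applying the norm bound to the centered indicator of each label gives

$$\mathbf E_{C\in E_v}\|P_{v,C}-P_v\|_2^2\le\mu^2,\qquad\text{so}\qquad\mathbf E_{C\in E_v}\|P_{v,C}-P_v\|_1\le\mu\sqrt q.$$

The satisfied fraction is $\mathbf E_C\sum_{a\in A_C}\prod_iP_{v_i,C}(a_i)$. Replacing every $P_{v_i,C}$ by $P_{v_i}$ changes it by at most $b\mu\sqrt q=\eta$. The resulting expression is the expected value of a random assignment to $\Psi_1$, so it is at most $\mathrm{val}(\Psi_1)$. ∎

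### B. The Channel Gadget

Set

$$\theta=\frac{\eta}{bq^b},\qquad M=d\left\lceil\frac{2bq}{\theta^2}\right\rceil,\qquad Z=[M]^{q-1},\qquad W=\frac{|Z|}d,\qquad U=\frac{|Z|}M.$$

The channel has $|Z|$ slots and $|Z|$ subcarriers, both indexed by the strings in $Z$. Slots are ordered lexicographically from the first digit, and subcarriers lexicographically from the last digit. For $z\in Z$ and a label $a\in[q]$, define

$$R(z,a)=\{\text{slots }x:\ x_j=z_j\text{ for all }j<a\}\times\{\text{subcarriers }y:\ y_j=z_j\text{ for all }j\ge a\}.$$

Both factors are intervals, so $R(z,a)$ is a valid banded operation. For $a\le a'$,

$$R(z,a)\cap R(z',a')\ne\emptyset\iff z_j=z'_j\ \text{ for all }j\notin\{a,\dots,a'-1\}.\tag{2}$$

In particular, rectangles with the same label and different strings are disjoint.

Call $f:Z\to[q]$ *smooth* if, for every $i\in[q-1]$, whether $f(z)>i$ does not depend on the digit $z_i$. Each set $\{z:f(z)>i\}$ is then described by $U$ bits, and these sets determine $f$. So there are at most $2^{qU}$ smooth functions.

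**Lemma 5.** *Let $\mathcal T\subseteq Z\times[q]$ index pairwise disjoint rectangles. Then some smooth $f$ satisfies $f(z)=a$ for all $(z,a)\in\mathcal T$.*

*Proof.* For $i\in[q-1]$, let

$$G_i=\{z:\ \text{some }(z',a')\in\mathcal T\text{ has }a'>i\text{ and }z_j=z'_j\text{ for all }j\notin\{i,\dots,a'-1\}\}.$$

Membership in $G_i$ does not depend on $z_i$. A witness for $z\in G_{i+1}$ is also a witness for $z\in G_i$, so $G_1\supseteq\dots\supseteq G_{q-1}$. Put $f(z)=1+|\{i:z\in G_i\}|$. Then $f(z)>i$ exactly when $z\in G_i$, so $f$ is smooth.

Let $(z,a)\in\mathcal T$. If $a>1$, this pair itself witnesses $z\in G_{a-1}$. If $a<q$, then $z\notin G_a$, because by (2) a witness would be another member of $\mathcal T$ whose rectangle meets $R(z,a)$. Hence $f(z)=a$. ∎

For a function $f$ on $Z$, let $P_f(a)$ be the fraction of strings that it maps to $a$. The next lemma supplies the wiring.

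**Lemma 6.** *Let $\phi_1,\dots,\phi_b:[d]\times[W]\to Z$ be independent uniformly random bijections. With probability at least $2/3$, all smooth $f_1,\dots,f_b$, all $j\in[d]^b$ and all $a\in[q]^b$ satisfy*

$$\bigl|\{w\in[W]:\ f_i(\phi_i(j_i,w))=a_i\text{ for all }i\}\bigr|\le W\Bigl(\prod_iP_{f_i}(a_i)+b\theta\Bigr).\tag{3}$$

*Proof.* Fix $f_1,\dots,f_b$, $j$ and $a$. Let $S_0=[W]$, and let $S_i$ consist of the $w\in S_{i-1}$ with $f_i(\phi_i(j_i,w))=a_i$. Given $S_{i-1}$, the set $\phi_i(\{j_i\}\times S_{i-1})$ is a uniformly random subset of $Z$ of size $|S_{i-1}|\le W$. Hoeffding's inequality for sampling without replacement [23] gives

$$\Pr\bigl[\,|S_i|>P_{f_i}(a_i)\,|S_{i-1}|+\theta W\,\bigr]\le\exp(-2\theta^2W)\le\exp(-4bqU).$$

If none of these $b$ events occurs, then (3) holds.

Over all choices there are at most $b\,(2^{qU}dq)^b$ events. Since $q\ge3$, we have $U\ge M\ge\ln(bdq)$, so this number is at most $\exp(2bqU)$. The total failure probability is at most $\exp(-2bqU)<1/3$. ∎

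For fixed $b$ and $q$, these bijections have constant size. Suitable ones can therefore be found deterministically by exhaustive search.

### C. The Reduction

Fix bijections satisfying (3), and let $E'$ be the multiset of constraints of $\Psi'$. Each variable $v\in V_i$ becomes a machine of the $i$-th banded stage. Number the constraints containing $v$ from 1 to $d$.

Let $C\in E'$ have variables $v_1,\dots,v_b$, and let $j_i$ be its number at $v_i$. For every $w\in[W]$ and $a\in A_C$, create a rigid job $(C,w,a)$. At the $i$-th banded stage, this job occupies the rectangle $R(\phi_i(j_i,w),a_i)$ on machine $v_i$.

**Lemma 7.** *The resulting instance satisfies*

$$\mathrm{val}(\Psi')\le\frac{\mathrm{OPT}}{W|E'|}\le\mathrm{val}(\Psi')+\eta.$$

*Proof.* Take an optimal assignment $\sigma$. For each satisfied constraint $C$ and each $w$, schedule the job whose tuple is given by $\sigma$. On machine $v$, all scheduled rectangles have label $\sigma(v)$. Their strings are distinct because $\phi_i$ is injective, so they are disjoint. This proves the first inequality.

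Conversely, take any feasible schedule. Lemma 5 gives a smooth function $f_v$ for each machine $v$. If $(C,w,a)$ is scheduled, then $f_{v_i}(\phi_i(j_i,w))=a_i$ for every $i$. By (3), the number of scheduled jobs is at most

$$W\sum_{C\in E'}\sum_{a\in A_C}\Bigl(\prod_iP_{f_{v_i}}(a_i)+b\theta\Bigr).$$

The products sum to the expected number of constraints satisfied when each $v$ independently draws a label from $P_{f_v}$. This is at most $|E'|\,\mathrm{val}(\Psi')$. The error terms sum to at most $|E'|q^bb\theta=|E'|\eta$. ∎

**Theorem 2.** *For every $b\ge2$ there is $c_b>0$ such that the following holds for every sufficiently large fixed $B$ and every fixed pipeline with $b$ banded stages. It is NP-hard to approximate $k$-$\mathsf{EMJS}$ within*

$$c_b\,\frac{(\log B)^{b-1}}{(\log\log B)^b},$$

*even for rigid jobs with unit energies and $D\le B$.*

*Proof.* Lemmas 4 and 7, together with $\eta\le\mathrm{val}(\Psi)$, give

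$$\mathrm{val}(\Psi)\le\frac{\mathrm{OPT}}{W|E'|}\le(b^b+2)\,\mathrm{val}(\Psi).\tag{4}$$

Since $M=q^{O(b^2)}$, we have $\log|Z|=O(b^2q\log q)$. Given $B$, we can thus choose $q=\Theta_b(\log B/\log\log B)$ with $|Z|\le B$. Surplus subcarriers stay unused, and all durations are at most $|Z|$.

The reduction is deterministic and takes polynomial time. By (4), an $\alpha$-approximate schedule determines $\mathrm{val}(\Psi)$ within a factor $(b^b+2)\alpha$. Fact 1 completes the proof. ∎

**Corollary 1.** *Consider three-stage $\mathsf{EMJS}$ with a banded uplink, a pooled server and a banded downlink. The following hold even with one access point, one server, unit energies, no coverage windows and no forwarding delays.*

*(i) For every large fixed $B$, approximation within $\Omega(\log B/(\log\log B)^2)$ is NP-hard. In particular, no constant ratio holds for all $B$ unless $\mathrm P=\mathrm{NP}$.*

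*(ii) If $B$ is part of the input, then for every $\varepsilon>0$ no pseudo-polynomial algorithm has ratio $(\log N)^{1-\varepsilon}$, unless NP has randomized quasi-polynomial-time algorithms.*

*Proof.* Take the construction with $b=2$. Merge the channels of each stage into one by placing their time ranges consecutively. Place all downloads after all uploads, leaving at least one slot between them. Let each job's processing time equal the gap between its two transmissions, with server allocation $1/N$. The jobs remain rigid and the server is never overloaded, so the optimum is unchanged. This proves (i).

For (ii), Minzer and Zheng [24, Sec. 1.1.2] give a quasi-polynomial reduction from SAT to 2-CSPs of size $n$ with alphabet size $q=(\log n)^{1-o(1)}$. The value is close to 1 for satisfiable formulas and at most $(\log n)^{-1+o(1)}$ otherwise. Apply our reduction with the random bijections of Lemma 6. Its running time, and the numbers $N$, $B$ and $\Delta$, are polynomial in $n$ and $2^{q\log q}$. Hence $\log N\le(\log n)^{1+o(1)}$, and (4) gives a gap of at least $(\log N)^{1-o(1)}$. ∎

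**Discussion.** Each job above is simply a pair of rectangles. So (ii) also holds for selecting a maximum number of disjoint objects among $N$ given ones, each a union of two axis-parallel rectangles. The hardness also persists if the scheduler may allocate arbitrary sets of subcarriers. Give each job a positive rate only on its prescribed blocks. Having no slack, it then needs these blocks in full.

## VI. A Lower Bound for Pooled Stages

In this section, $b=0$ and $2\le p<k$. Let $t=k-p$ be the number of exclusive stages.

*Motivation.* A long operation with a tiny allocation excludes many short operations that need almost the whole machine. So a pooled machine can store a Boolean value, light or heavy. Encoding Boolean $p$-CSPs in this way cannot give the tight bound, because they admit ratio $O(2^p/p)$ [25]. We therefore build a machine that can also store a label from a large alphabet. It can serve both light and heavy jobs using a few labels, or one of the two kinds using many labels, but almost never both kinds using many labels.

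We use two known results.

**Fact 2 (Label Cover** [26], [27]**).** *For every $\delta>0$ there are $q$ and a finite set $\Sigma$ with the following property. SAT reduces in polynomial time to biregular bipartite graphs on $(V,V')$ with a map $\pi_{vu}:[q]\to\Sigma$ on each edge. An edge is satisfied if its map sends the label of $v\in V$ to the label of $u\in V'$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction.*

**Fact 3** ([8, Theorem 1.1 and its proof]). *For every sufficiently large $t$, a randomized polynomial-time reduction maps a formula to a $t$-partite $t$-uniform hypergraph $G$ and a number $\nu_0>0$. With probability at least $2/3$, the maximum matching size $\nu(G)$ is at least $\nu_0$ if the formula is satisfiable, and at most $13\nu_0/t$ otherwise.*

Let $\xi<1/p$ be the reciprocal of a positive integer. Set $T=2/\xi^2$ and $\delta=\xi/(p^2T^2)$, and apply Fact 2. By duplicating labels, we may assume that $H=\xi q$ is an integer.

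### A. The Server Gadget

Consider the tree of depth $H$ in which each internal node $x$ has $2q$ children $x\cdot(c,a)$, one for each *color* $c\in\{\text{light},\text{heavy}\}$ and label $a\in[q]$. A non-root node has the color of its last step. Two non-root nodes *clash* if they have different colors and one is an ancestor of the other.

Number the leaves from left to right, starting at 1. Let $[l(x),r(x)]$ be the range of leaves below $x$. Job number $j\in[N]$ *encodes* a non-root node $x$ by the following operation.

| Color of $x$ | Slots | Allocation |
|---|---|---|
| light | $1,\dots,N\,r(x)$ | $(2N)^{-l(x)}$ |
| heavy | the single slot $N(l(x)-1)+j$ | $1-\frac12(2N)^{-r(x)}$ |

**Lemma 8.** *Such operations, belonging to distinct jobs, fit on one pooled machine if and only if no two encoded nodes clash. A node may be encoded by any number of jobs.*

*Proof.* Heavy operations occupy distinct slots, and the light allocations sum to at most $1/2$. The operations of a light node $x$ and a heavy node $y$ overlap in time exactly when $l(y)\le r(x)$. The two nodes clash exactly when their leaf ranges meet, that is, when in addition $l(x)\le r(y)$.

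If they clash, the light allocation is at least $(2N)^{-r(y)}$, so the capacity is exceeded. If there is no clash, every light operation overlapping that of $y$ has $l(x)\ge r(y)+1$. Together these use at most $N(2N)^{-r(y)-1}=\frac12(2N)^{-r(y)}$, which is the remaining capacity. ∎

A *query* consists of a root-to-leaf path, a depth in $\{0,\dots,H-1\}$, and a color. Its *node* is the node of the path at that depth.

Let $A$ be a clash-free set of non-root nodes. The *list* of an internal node $x$ and a color $c$ is $\{a:x\cdot(c,a)\in A\}$. The list of a query is the list of its node and color. Call $x$ *closed* if $x$ or one of its ancestors lies in $A$, and *open* otherwise. Call $x$ *crowded* if it is open and one of its two lists has more than $T$ labels.

**Lemma 9.** *A closed node has at most one nonempty list. The node of a uniformly random query is crowded with probability at most $\xi$.*

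*Proof.* If $x$ or one of its ancestors lies in $A$, then every child of $x$ of the opposite color clashes with that node. This proves the first claim.

Follow a uniformly random path $x_0,\dots,x_H$. Given that $x_h$ is crowded, $x_{h+1}$ lies in $A$ with probability at least $T/(2q)$. The events "$x_h$ is open and $x_{h+1}\in A$" are disjoint for different $h$. Hence $\sum_{h<H}\Pr[x_h\text{ is crowded}]\le2q/T$. Dividing by $H$ gives $2/(T\xi)=\xi$. ∎

### B. The Reduction

Let $G$ be a $t$-partite $t$-uniform hypergraph. The $i$-th pooled stage has one machine $(i,v)$ for each $v\in V$.

A *group* consists of a vertex $u\in V'$, a sequence $v_1,\dots,v_p$ of its neighbors, and a sequence of $p$ queries. Repetitions are allowed. Let $x_i$ and $c_i$ be the node and color of the $i$-th query. An *answer* is a tuple $(a_1,\dots,a_p)\in[q]^p$ for which all the values $\pi_{v_iu}(a_i)$ are equal.

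Create one rigid job for every group, every answer for that group, and every edge $g$ of $G$.

- At the $i$-th pooled stage, the job encodes $x_i\cdot(c_i,a_i)$ on machine $(i,v_i)$.
- At the $s$-th exclusive stage, the group has its own machine, whose slots are the vertices in part $s$ of $G$. The job occupies the slot given by $g$.

The exclusive stages allow a set of jobs from one group exactly when their edges are pairwise disjoint. The tree has constant size, so the construction is polynomial, and all allocations have a common denominator polynomial in $N$. Let $\Gamma$ be the number of groups.

**Lemma 10.** *If all Label Cover edges can be satisfied, then $\mathrm{OPT}\ge(1-p\xi)\,\Gamma\,\nu(G)$. If at most a $\delta$ fraction can be satisfied, then $\mathrm{OPT}\le\bigl(2^{1-p}+(p+1)\xi\bigr)\,\Gamma\,\nu(G)$.*

*Proof.* Let $\sigma$ satisfy all edges. Call a group *clean* if, for every $i$, no step from the root to $x_i$ has label $\sigma(v_i)$. A random group is clean with probability at least $1-pH/q=1-p\xi$. For each clean group, schedule the jobs with answer $(\sigma(v_1),\dots,\sigma(v_p))$ and with edges in a maximum matching of $G$.

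On machine $(i,v)$, every encoded node has label $\sigma(v)$ in its last step and in no earlier step. So none of them is a proper ancestor of another. By Lemma 8, the schedule is feasible.

For the second claim, fix a feasible schedule. Call a group *served* if one of its jobs is scheduled. A served group contributes at most $\nu(G)$, so it suffices to bound the probability that a uniformly random group is served.

By Lemma 8, the nodes encoded on each machine form a clash-free set, which defines lists for that machine. In a served group, the lists of the $p$ queries contain the entries of an answer. So one of the following three events occurs.

1. *Some $x_i$ is crowded.* By Lemma 9, this has probability at most $p\xi$.

2. *At least $p-1$ of the nodes are closed, and all $p$ lists are nonempty.* Condition on everything except the colors, which are independent and uniform. By Lemma 9, this has probability at most $2^{1-p}$.

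3. *For some $i\ne i'$, both lists have at most $T$ labels, and they contain labels $a,a'$ with $\pi_{v_iu}(a)=\pi_{v_{i'}u}(a')$.*

To bound the third event, fix $i\ne i'$ and let $\beta$ be its probability for this pair. Label each $v\in V$ by drawing a random query and then a random label from its list on machine $(i,v)$. Use an arbitrary label if the list is empty. Label each $u\in V'$ by drawing a random neighbor $v'$, drawing a label $a'$ from machine $(i',v')$ in the same way, and taking $\pi_{v'u}(a')$.

The graph is biregular, so this labeling satisfies an expected fraction of at least $\beta/T^2$ of the edges. Hence $\beta\le T^2\delta$. Summing over pairs, the third event has probability at most $p^2T^2\delta=\xi$. Adding the three bounds proves the claim. ∎

**Theorem 3.** *Fix $2\le p<k$, and consider pipelines with $p$ pooled and $k-p$ exclusive stages. The following hold even for rigid jobs with unit energies and allocations whose common denominator is polynomial in $N$.*

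*(i) For every $\varepsilon\in(0,1)$, approximation within $2^{p-1}-\varepsilon$ is NP-hard.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm has ratio at least $c\,(k-p)2^p$, where $c>0$ is an absolute constant.*

*Proof.* For (i), let $G$ be a single edge and take $\xi$ sufficiently small in Lemma 10.

For (ii), if $t$ is below the absolute threshold in Fact 3, then (i) suffices with a small enough $c$. Otherwise, apply Facts 2 and 3 to the same formula, with $\xi=2^{1-p}/(p+1)$. With probability at least $2/3$, a satisfiable formula gives $\mathrm{OPT}\ge\Gamma\nu_0/2$, and an unsatisfiable one gives $\mathrm{OPT}\le2^{2-p}\,\Gamma\cdot13\nu_0/t$. These bounds differ by the factor $t2^p/104$. ∎

**Discussion.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 1 and 3 then give the tight ratio $\Theta(k2^p)$ whenever $p\ge2$, $b=0$ and a fixed positive fraction of the stages is exclusive. This includes $k=2p+1$, where links and servers alternate as in [1].

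A pooled stage with all allocations equal to 1 is exclusive. So if all $k\ge3$ stages are pooled, the ratio $2^{k-2}-\varepsilon$ is NP-hard, while $O(k2^k)$ is achievable.

## VII. Conclusion

Whether $\mathsf{EMJS}$ keeps a constant approximation ratio under OFDMA depends on the channel. With interchangeable subcarriers it does, although the constant grows exponentially with the number of pooled stages. With a frequency-selective uplink and downlink it does not, unless $\mathrm P=\mathrm{NP}$. In that case the best ratio is $\log B$ up to a factor $O((\log\log B)^2)$, provided that $B$ is fixed and either the energy ratio is bounded or transmissions last at most $B$ slots.

Two gaps remain. If $B$ is part of the input, or if both energies and durations are unrestricted, our bounds for banded stages differ by about one factor of $\log B$. If every stage is pooled, they differ by a factor $O(k)$.
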